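# Order barriers for SDE solvers on coordinatewise Brownian generators, and how quantum queries break them

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators such as the Virtual Brownian Tree raise the strong order of SDE solvers by returning more information about each coordinate of Brownian motion. We determine how far this approach can go. A solver may ask, adaptively, for any continuous linear functional of one coordinate, or for the answer to any yes/no question about one coordinate. For every SDE with smooth coefficients and bounded derivatives, we prove that the best strong order at the final time, measured against the expected number of questions, is exactly $\mu-\frac12$. Here $\mu\in\{1,2,\dots,\infty\}$ is read off from Lie brackets.

The barrier is $1/2$ for non-commutative noise. It is $3/2$ for additive noise and $7/2$ for kinetic Langevin dynamics, provided that the force is nonlinear across coordinates. This extends the Clark–Cameron barrier from linear observations to arbitrary nonlinear ones, counted in bits. The proof treats the coordinates as the parties of a communication protocol.

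A stateless generator can also be queried in superposition. Under a bracket condition that holds for all three classes above, we prove that the optimal quantum order, for errors in probability, is $\mu$. For non-commutative noise, quantum access to Brownian increments therefore doubles the order. All costs count queries, not arithmetic.

## 1 Introduction

This paper finds the highest strong order that an SDE solver can reach when its Brownian generator treats the coordinates of the noise separately.

Jelinčič, Foster and Kidger [JFK24] extended the Virtual Brownian Tree (VBT) of [LWCD20] to return two time integrals of each coordinate, the Lévy areas $H$ and $K$. These allow adaptive solvers of order $3/2$ for additive noise [Röß10] and order $3$ for kinetic Langevin dynamics [SOJF25]. It is natural to keep going. One could add further moments, signs such as the "swing" of [FRS24], extrema, hitting times, or integrals like $\int (W^i_t)^2dt$. The solver could even choose the next quantity after seeing the previous ones. Could some such generator give high order for general SDEs?

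The classical barriers [CC80, Dic07] do not answer this, since they concern linear observations. Nonlinear observations can be much stronger: with one-dimensional noise they give every order. The question is whether they can capture an interaction between two coordinates.

Theorem 4.2 answers this for every equation whose coefficients satisfy the smoothness assumption (A) below. Let $\mu$ be the interaction index of Definition 2.1, and suppose that it is finite. Then the smallest root mean square error at time 1 with $L$ coordinatewise questions on average lies between
$$c\,L^{1/2-\mu}\qquad\text{and}\qquad C\,(L/\log L)^{1/2-\mu}.$$
The lower bound also holds in probability. For the equations that we call *balanced*, which include all those with $\mu\le2$, the logarithm disappears and Gaussian time integrals are already optimal.

The VBT has a second distinctive property: its output depends only on the seed and the query. It can therefore be evaluated reversibly, on a superposition of query times. Theorem 5.2 shows that for balanced equations, the best error in probability from $q$ such queries lies between $c\,q^{-\mu}$ and $C(\log q/q)^{\mu}$. This needs time integrals up to degree $\mu-1$, which the VBT supplies when $\mu\le3$.

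### 1.1 Structure of this paper

Section 2 defines the index and the model, and discusses earlier work. Section 3 reduces an SDE to a bilinear form in two Gaussian vectors, with the longer proofs in Appendix A. Section 4 proves the classical barrier and Section 5 treats quantum queries. Section 6 computes the barriers for standard equations.

## 2 Related Work and Theoretical Background

**SDE simulation.** We approximate $X_1\in\mathbb R^e$, where $X$ solves the Stratonovich equation
$$dX_t=f(X_t)\,dt+\sum_{i=1}^d g_i(X_t)\circ dW^i_t,\qquad X_0=x_0 .$$
Throughout we assume:

**(A)** The vector fields $f$, $g_i$ and $g_i'g_i$ are smooth, and their derivatives of every positive order are bounded.

The solution maps $\Phi_{s,t}$ then form a smooth flow of diffeomorphisms. Their spatial derivatives of positive order are bounded in every $L^p$, uniformly in $s,t\in[0,1]$ and the starting point [Kun90]. We write $\|\cdot\|_p$ for the $L^p$ norm. Constants may depend on the equation.

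Let $[U,V]=V'U-U'V$, and put $g_{i,0}=g_i$ and $g_{i,a+1}=[f,g_{i,a}]$. Let $S$ be the closure of the union of the supports of $X_t$, $t\in[0,1]$.

**Definition 2.1 (Interaction index).** The index $\mu$ is the least positive integer such that $[g_i,g_{j,\mu-1}]$ is nonzero somewhere on $S$ for some $i\ne j$. If there is none, $\mu=\infty$. The equation is *balanced* if $\mu<\infty$ and $[g_i,g_{i,a}]=0$ on $S$ for all $i$ and all $a<\mu-1$.

When $\mu<\infty$, we label the coordinates so that $(i,j)=(1,2)$ is such a pair, and set
$$p_0=\mathbb P\big([g_1,g_{2,\mu-1}](X_t)\neq0\text{ for some }t\in[0,1]\big)>0 .$$

**Order barriers.** Clark and Cameron [CC80] showed that increments on a grid give at most order $1/2$ for Lévy area. Dickinson [Dic07] extended this to linear functionals. Adaptive point evaluations are treated in [Mül04, HHM19], and recently for the Cox–Ingersoll–Ross model in [LQZ27]. Lower bounds for scalar equations with rough drift, allowing time integrals at fixed times, appear in [EMY25]. We know of no earlier bound that allows arbitrary nonlinear observations of each coordinate.

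The methods of [GL94, Wik01, Dav14] do exceed order $1/2$. They sample quantities that depend on several coordinates jointly, and Theorem 4.2 shows that this is necessary.

**Communication complexity.** Two parties who each hold $n$ signs must exchange $\Omega(n)$ bits to estimate their inner product to within a small multiple of $\sqrt n$. This is the Gap-Hamming theorem of Chakrabarti and Regev [CR12]. Lemma 4.1 is a small-ball inequality of the same kind. Its idea of testing one large set against many nearly orthogonal vectors from another comes from [CR12, Vid12, She12].

**Quantum algorithms.** Quantum speed-ups are known for ODEs [Kac06] and for expectations of SDEs [ALL+21]. Our problem is instead to solve an SDE on one given path. We use the mean estimator of [KO23] and the adversary method of [Amb02]. The underlying counting lower bound goes back to [NW99].

### 2.1 Coordinatewise generators

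**Definition 2.2 (Coordinatewise solver).** A solver has a source of randomness independent of $W$. At each step it chooses a coordinate $i$ and asks one of two kinds of question:

1. the value of a Borel function $C[0,1]\to\{0,1\}$ at $W^i$;
2. the exact value of a continuous linear functional at $W^i$.

Each question, the decision to stop, and the output $\widehat X$ are measurable functions of the randomness and the earlier answers. The *cost* is the expected number of questions.

Each component of the VBT's output $(W,H,K)$ is a question of the second kind. Any nonlinear functional of one coordinate, returned to $b$ bits, is $b$ questions of the first kind. Some limit on precision is needed here, since one real number can encode a whole path.

**Remark 2.3.** Suppose that the $W^i$ are produced by arbitrary measurable maps from independent infinite strings of random bits. Each string can be realised as a function of $W^i$ and independent randomness. Reading one seed bit is then a question of the first kind, so our lower bound also counts seed bits. As in [JFK24], we treat the random numbers as ideal.

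## 3 Reducing an SDE to a bilinear form

### 3.1 A single step

A *word* is a sequence $\alpha=(i_1,a_1)\cdots(i_m,a_m)$ with $1\le i_q\le d$ and integers $a_q\ge0$. Its weight is $|\alpha|=\sum_q(a_q+\frac12)$. On an interval $[t,t+h]$, define
$$I_\alpha=\int_{0<s_1<\dots<s_m<h}\prod_{q=1}^m\frac{s_q^{a_q}}{a_q!}\circ dW^{i_q}_{t+s_q},\qquad
B^{ij}=\int_0^h\!\!\int_0^{u}\frac{(u-s)^{\mu-1}}{(\mu-1)!}\,dW^i_{t+s}\,dW^j_{t+u}.$$
The second integral is in the Itô sense. We call $I_\alpha$ *pure* if it involves only one coordinate, and we call $I_{(i,a)}$ a *moment* of degree $a$. Knowing $(W,H,K)$ on an interval is equivalent to knowing the moments of degree at most 2.

We work in one of two settings.

- In the *general setting*, the *basic integrals* are the pure $I_\alpha$ with $|\alpha|\le\mu$, and $\mathcal P=\{(i,j):i<j\}$.
- In the *balanced setting*, available for balanced equations, the basic integrals are the moments of degree at most $\mu-1$, and $\mathcal P=\{(i,j):i\le j\}$.

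Put $c_{ij}=[g_i,g_{j,\mu-1}]$ for $i<j$, and $c_{ii}=\frac12[g_i,g_{i,\mu-1}]$.

**Lemma 3.1 (One-step expansion).** *Let $\mu<\infty$. In either setting, for $x\in S$ and $p\geq 2$,*
$$\Phi_{t,t+h}(x)=P_h(x)+\sum_{(i,j)\in\mathcal P}c_{ij}(x)B^{ij}+R,\qquad \|R\|_p\le C_p(1+|x|)^Ch^{\mu+1/2}.$$
*Here $P_h(x)$ is a polynomial in $h$ and the basic integrals, with coefficients of polynomial growth in $x$. If $\mu=\infty$, the statement holds in the general setting with any positive integer in place of $\mu$.*

The proof is in Appendix A.1.

### 3.2 Many steps

Divide $[0,1]$ into $n$ *slots* of length $h=1/n$. Write $B^{ij}_k$ for $B^{ij}$ on the $k$th slot.

**Definition 3.2 (Summary).** A *summary* lists the basic integrals of every slot, either exactly or rounded to a grid of mesh at most $h^{\mu+1/2}$. We write $\mathcal G$ for the $\sigma$-algebra that it generates.

**Lemma 3.3 (Linearisation).** *Let $\mu<\infty$. The following hold in either setting, with constants independent of $n$ and of the mesh.*

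*(i) $\|X_1-\mathbb E[X_1|\mathcal G]\|_2\le Ch^{\mu-1/2}$.*

*(ii) There are $\mathcal G$-measurable vectors $F$ and $w_k^{ij}$, the latter bounded in every $L^p$, such that*
$$\|X_1-F-Q\|_2\le Ch^\mu,\qquad\text{where}\quad Q=\sum_{k=1}^n\sum_{(i,j)\in\mathcal P}w_k^{ij}B_k^{ij}.$$

*(iii) For every $\eta>0$ there is $\kappa>0$ such that, for all large $n$, the following event has probability at least $p_0-\eta$: in some component, at least $\kappa n$ of the vectors $w_k^{12}$ have absolute value at least $\kappa$.*

*If $\mu=\infty$, then (i) holds with any positive integer in place of $\mu$.*

The proof is in Appendix A.2. We call the event in (iii) *nondegeneracy*. On this event we fix the first component with the stated property, which is a $\mathcal G$-measurable choice.

### 3.3 Hidden Gaussian variables

Fix an integer $r\ge\mu-1$. Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, orthogonal to all polynomials of degree at most $r$. Put $c_\psi=(\int|\psi^{(\mu)}|^2)^{-1/2}$. For $N$ a multiple of $n$ and $1\le l\le N$, define
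$$u_l(s)=c_\psi\sqrt N\,\psi^{(\mu)}(Ns-l+1),\qquad v_l(s)=\sqrt N\,\psi(Ns-l+1),$$
$$\xi_l=\int u_l\,dW^1,\qquad \zeta_l=\int v_l\,dW^2 .$$

Let $Z$ consist of the solver's randomness, the coordinates $W^3,\dots,W^d$, and the two processes
$$W^1-\sum_l\xi_l\int_0^\cdot u_l,\qquad W^2-\sum_l\zeta_l\int_0^\cdot v_l .$$
Then $\xi$ and $\zeta$ are standard Gaussian vectors, and $\xi,\zeta,Z$ are independent. Given $Z$, the path $W^1$ is an affine function of $\xi$ and $W^2$ is an affine function of $\zeta$.

The $\mu$-fold primitive of $u_l$ is $c_\psi N^{-\mu}v_l$, and the $v_l$ are orthonormal. Hence
$$B_k^{12}=c_\psi N^{-\mu}\sum_{l\text{ in slot }k}\xi_l\zeta_l+(\text{affine in }\xi)+(\text{affine in }\zeta),$$
with $Z$-measurable coefficients. Every other $B_k^{ij}$ is a function of $(Z,\xi)$ or of $(Z,\zeta)$. So in the chosen component,
$$Q=c_\psi N^{-\mu}\sum_{l=1}^N\omega_l\,\xi_l\zeta_l+\varphi(\xi)+\chi(\zeta),\tag{1}$$
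where $\varphi$ and $\chi$ are determined by $Z$ and the summary. Here $\omega_l$ is the chosen component of $w_k^{12}$, for the slot $k$ containing the support of $u_l$. On the nondegeneracy event, at least $\kappa N$ of the $\omega_l$ satisfy $|\omega_l|\ge\kappa$.

## 4 The classical barrier

### 4.1 Bilinear forms on large rectangles

Write $\gamma$ for the standard Gaussian measure in any dimension, and $\gamma_A$ for $\gamma$ conditioned on a set $A$.

**Lemma 4.1 (Small balls on rectangles).** *Let the matrix $D$ have at least $4m$ singular values that are at least 1. Let $A,B$ have positive Gaussian measure, let $\varphi,\chi$ be measurable real functions, and let $\rho>0$. Then*
$$p:=(\gamma_A\otimes\gamma_B)\big\{(x,y):|\langle x,Dy\rangle+\varphi(x)+\chi(y)|\le\rho\big\}$$
*satisfies*
$$p^{m+1}\le\frac{(2\rho/\sqrt m)^m}{\gamma(A)\gamma(B)} .$$

*Proof.* Draw $x\sim\gamma_A$ and $y_0,\dots,y_m\sim\gamma_B$ independently. By Jensen's inequality, all $m+1$ pairs $(x,y_j)$ belong to the displayed set with probability at least $p^{m+1}$. When they do, subtraction removes $\varphi$ and gives
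$$|\langle x,D(y_j-y_0)\rangle+\chi(y_j)-\chi(y_0)|\le2\rho,\qquad j=1,\dots,m.$$

Let $\delta_j$ be the distance from $D(y_j-y_0)$ to the span of its predecessors. Under $\gamma$, the $j$th inner product, given the earlier ones, is Gaussian with variance $\delta_j^2$. The constraints therefore have $\gamma$-measure at most $\prod_j 2\rho/\delta_j$, so
$$p^{m+1}\le\gamma(A)^{-1}(2\rho)^m\,\mathbb E\prod_{j=1}^m\delta_j^{-1}.\tag{2}$$

Fix $y_0,\dots,y_{j-1}$. Projecting out fewer than $m$ directions leaves at least $3m$ singular values of $D$ that are at least 1. Hence $\delta_j\ge|\Pi(y_j-y_0)|$ for an orthogonal projection $\Pi$ of rank $3m$. Anderson's inequality and the negative moments of the chi-squared law give
$$\int|\Pi(y-y_0)|^{-m}d\gamma(y)\le\Big(\int|\Pi y|^{-2m}d\gamma(y)\Big)^{1/2}=\prod_{l=1}^m(3m-2l)^{-1/2}\le m^{-m/2}.$$
By Hölder's inequality,
$$\mathbb E[\delta_j^{-1}\mid y_0,\dots,y_{j-1}]\le\gamma(B)^{-1/m}m^{-1/2}.$$
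Apply this in (2) for $j=m,m-1,\dots,1$. ∎

### 4.2 The optimal order

**Theorem 4.2 (Optimal order of coordinatewise solvers).** *Assume (A).*

*(a) Let $\mu<\infty$. For every $\eta>0$ there is $\theta>0$ such that, for all large $L$, every coordinatewise solver of cost at most $L$ satisfies*
$$\mathbb P\big(|\widehat X-X_1|>\theta L^{1/2-\mu}\big)\ge p_0-\eta .$$
*This remains true if the solver is given $W^3,\dots,W^d$ for free.*

*(b) Let $\mu<\infty$. For all large $L$, some solver of cost at most $L$ satisfies*
$$\|\widehat X-X_1\|_2\le C(L/\log L)^{1/2-\mu}.$$
*For balanced equations the logarithm can be dropped, and moments of degree at most $\mu-1$ on a uniform grid suffice.*

*(c) If $\mu=\infty$, every polynomial order is attained.*

*Proof.* We begin with (b) and (c). Take the summary in the general setting, with mesh $h^{\mu+1/2}$. It consists of $O(n)$ integers, each depending on one coordinate and of expected size polynomial in $n$. A prefix code reads it with $O(n\log n)$ yes/no questions on average. Output $\mathbb E[X_1|\mathcal G]$ and apply Lemma 3.3(i). In the balanced setting, the exact summary takes only $\mu dn$ linear questions.

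We now prove (a), for $\eta<1$. Put $n=\lceil L/\log L\rceil$. After the solver stops, ask for the rounded summary of $W^1$ and $W^2$ as above. The total number $T$ of questions satisfies $\mathbb ET\le C_0L$ for some $C_0\geq1$.

Take $\kappa$ from Lemma 3.3(iii), and set
$$\Lambda=\lceil C_0L/\eta\rceil,\qquad N=n\lceil5\Lambda/(\kappa n)\rceil .$$
Then $\mathbb P(T>\Lambda)\le\eta$, $\kappa N\ge5\Lambda$ and $N\le C_\eta L$. Define $\xi,\zeta,Z$ as in Section 3.3.

*Step 1: the conditional law is a large rectangle.* We claim that, given $Z$ and the answers so far, $(\xi,\zeta)$ has law
$$\gamma^{E}(\cdot\mid A)\otimes\gamma^{E'}(\cdot\mid B).$$
Here $E,E'$ are affine subspaces whose codimensions sum to at most the number of questions asked, and $\gamma^E$ is the standard Gaussian measure on $E$. Write $\pi=\gamma^E(A)\gamma^{E'}(B)$. Initially the claim holds with $\pi=1$.

Consider a question about $W^1$. The case of $W^2$ is symmetric, and other coordinates reveal nothing new.

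- A yes/no question replaces $A$ by a subset. The conditional probability of the answer is $\pi_{\rm new}/\pi$, so $\mathbb E[1/\pi_{\rm new}\mid\text{past}]\le2/\pi$.
- A linear question changes nothing if the functional is constant on $E$. Otherwise the answer $y$ replaces $E$ by a hyperplane section. By Fubini's theorem, $y$ has density $\varrho(y)\pi_{\rm new}(y)/\pi$, where $\varrho$ is its density under $\gamma^E$. So $\mathbb E[1/\pi_{\rm new}\mid\text{past}]\le1/\pi$.

This proves the claim. It also shows that $2^{-t}/\pi$, after $t$ questions, is a nonnegative supermartingale. At the end we therefore have $\mathbb P(\pi<\eta2^{-T})\le\eta$.

Let $\Omega_0$ be the event that nondegeneracy holds, $T\le\Lambda$, and $\pi\ge\eta2^{-\Lambda}$. It is determined by $Z$ and the answers, and $\mathbb P(\Omega_0)\ge p_0-3\eta$.

*Step 2: the output is rarely close to $F+Q$.* Condition on $Z$ and the answers, on $\Omega_0$. This fixes $\widehat X$, $F$ and all the weights. By (1), the inequality $|\widehat X-F-Q|\le2\theta L^{1/2-\mu}$ implies
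$$|\langle\xi,D\zeta\rangle+\tilde\varphi(\xi)+\tilde\chi(\zeta)|\le\rho:=\frac{2\theta L^{1/2-\mu}N^\mu}{c_\psi\kappa}\le C'_\eta\theta\sqrt\Lambda$$
for suitable functions $\tilde\varphi,\tilde\chi$, where $D=\operatorname{diag}(\omega_l/\kappa)$.

At least $5\Lambda$ singular values of $D$ are at least 1. Parametrise $E$ and $E'$ isometrically. This changes $\tilde\varphi$ and $\tilde\chi$ and compresses $D$, and by interlacing at least $4\Lambda$ such singular values remain.

Apply Lemma 4.1 with $m=\Lambda$. For small $\theta$ and large $L$, the conditional probability of the inequality is at most
$$(2C'_\eta\theta)^{\Lambda/(\Lambda+1)}(2^\Lambda/\eta)^{1/(\Lambda+1)}\le4(2C'_\eta\theta)^{1/2}\le\eta .$$

*Step 3: conclusion.* Lemma 3.3(ii) gives
$$\|X_1-F-Q\|_2\le C(\log L/L)^\mu=o(L^{1/2-\mu}).$$
So for large $L$ this remainder exceeds $\theta L^{1/2-\mu}$ with probability at most $\eta$. Altogether, $|\widehat X-X_1|>\theta L^{1/2-\mu}$ with probability at least $p_0-5\eta$. Replacing $\eta$ by $\eta/5$ proves (a). The argument conditions on $W^3,\dots,W^d$ throughout, so the solver may know them. ∎

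## 5 Querying the tree in superposition

**Definition 5.1 (Moment oracle).** A query specifies a coordinate, an interval with dyadic endpoints, and a finite precision. The *moment oracle of degree $r$* is the unitary that adds the rounded moments of degrees $0,\dots,r$ to an answer register, bitwise modulo 2.

A $q$-query algorithm interleaves $q$ oracle calls with unitaries that do not depend on $W$, and then makes a measurement. Probabilities refer to both $W$ and the measurement.

A reversible implementation of the VBT of [JFK24], with ideal random numbers and a tolerance below the finest scale queried, provides such an oracle with $r=2$.

**Theorem 5.2 (Optimal quantum order).** *Assume (A). Let the equation be balanced, and fix $r\ge\mu-1$.*

*(a) For every $\eta>0$ and all large $q$, some $q$-query algorithm satisfies*
$$\mathbb P\big(|\widehat X-X_1|>C_\eta(\log q/q)^\mu\big)\le\eta .$$

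*(b) There is $\theta>0$ such that, for all large $q$, every $q$-query algorithm satisfies*
$$\mathbb P\big(|\widehat X-X_1|>\theta q^{-\mu}\big)\ge p_0/8 .$$

Both proofs use the balanced setting of Section 3.

### 5.1 The algorithm

We use the following theorem of Kothari and O'Donnell [KO23]. Given a circuit that samples a real random variable with standard deviation $\sigma$, a quantum algorithm estimates its mean to within $\sigma/m$, with probability at least $2/3$, using $O(m)$ calls to the circuit and its inverse. It does not need to know $\sigma$. Taking medians reduces the failure probability to any fixed level.

*Proof of Theorem 5.2(a).* Let $n$ be a power of two, and round all queries to mesh $n^{-\mu-4}$. Read the summary with $O(n)$ ordinary queries. This determines $F$ and the weights. By Lemma 3.3(ii), it remains to estimate $Q$ to accuracy $O(n^{-\mu})$.

For a dyadic interval $I$ with left half $I^-$ and right half $I^+$, put
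$$b_I^{ij}=\int_{I^+}\!\int_{I^-}\frac{(u-s)^{\mu-1}}{(\mu-1)!}\,dW^i_s\,dW^j_u .$$
This is a bilinear form in the moments of the two halves, so a bounded number of queries evaluates it. Also $\|b_I^{ij}\|_4\le C|I|^\mu$.

Let $\lambda=2\log_2n$. Repeated halving writes $B_k^{ij}$ as the sum of $b_I^{ij}$ over the dyadic subintervals of slot $k$ at depths $0,\dots,\lambda-1$, plus a tail. The tail is a sum of $n^2$ independent centred copies of $B^{ij}$ on intervals of length $n^{-3}$. Its $L^2$ norm is $O(n^{1-3\mu})=O(n^{-\mu-1})$. All the tails together therefore contribute $O(n^{-\mu})$ to $Q$ in $L^1$.

Choose a depth $\ell$ uniformly from $\{0,\dots,\lambda-1\}$. Then choose $I$ uniformly from the $n2^\ell$ intervals at that depth. With $k$ the slot containing $I$, put
$$y=\lambda\,n2^\ell\sum_{(i,j)\in\mathcal P}w_k^{ij}\,b_I^{ij}.$$
For a fixed path, the mean of $y$ is $Q$ without the tails. Its variance $\sigma^2$ satisfies
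$$\mathbb E\sigma^2\le C\lambda^2\max_\ell(n2^\ell)^{2-2\mu}\le C\lambda^2n^{2-2\mu}.$$
There are fewer than $n^3$ intervals, so rounding changes the mean by $O(n^{-\mu-1})$ in $L^1$ and preserves this variance bound.

Apply the mean estimator to each component with $m=n\lambda$. By Markov's inequality, the total error is at most $C_\eta n^{-\mu}$ with probability at least $1-\eta$. The number of queries is $O_\eta(n\log n)$. ∎

### 5.2 The lower bound

*Proof of Theorem 5.2(b).* Take $\kappa$ from Lemma 3.3(iii) with $\eta=p_0/4$. Let $\Lambda\ge100$ be a constant to be chosen below, and set
$$n=N=\lceil800\Lambda q/\kappa\rceil,\qquad m=\lceil\kappa N/4\rceil .$$
Use the exact summary. It is $Z$-measurable, because $u_l$ and $v_l$ are orthogonal to polynomials of degree at most $r$.

*Step 1: reduction to signs.* Condition on $Z$, $\zeta$ and all the $|\xi_l|$. Only the independent uniform signs $z_l=\operatorname{sign}\xi_l$ remain random.

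Each $B_l^{ij}$ is a polynomial of degree at most two in $\xi_l$, and $\xi_l^2$ is now fixed. In the chosen component, $F+Q$ therefore equals
$$Y(z)=\text{const}+\sum_l\beta_lz_l,\qquad\beta_l=|\xi_l|\big(c_\psi N^{-\mu}\omega_l\zeta_l+\lambda_l\big),$$
where the $\lambda_l$ are $Z$-measurable.

Put $\kappa'=c_\psi\kappa/4$. Given $Z$, the $\beta_l$ are independent. If $|\omega_l|\ge\kappa$, then $|\beta_l|\ge\kappa'N^{-\mu}$ with probability at least $\mathbb P(|\xi_l|\ge\frac12)^2>\frac13$.

Hence, for large $q$, with probability at least $p_0/2$ there is a set $\mathcal I$ of $m$ indices with $|\beta_l|\ge\kappa'N^{-\mu}$. Work on this event, and relabel the signs so that $\beta_l>0$ on $\mathcal I$.

*Step 2: a nearby input.* Put $p=\Lambda/m$. Obtain $z'$ from $z$ by changing each $-1$ in $\mathcal I$ to $+1$, independently with probability $p$.

The chi-squared divergence of the law of $z'$ from the uniform law is $(1+p^2)^m-1$, which tends to zero as $q\to\infty$. The number of flips is binomial with mean $\Lambda/2$, so it is at least $\Lambda/4$ with probability at least $1-8/\Lambda$. In that case
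$$Y(z')-Y(z)>2\rho,\qquad\text{where }\rho=\Lambda\kappa'N^{-\mu}/5 .$$

*Step 3: the algorithm cannot tell the inputs apart.* Flipping $z_l$ changes the moments of an interval only if one of its endpoints lies inside slot $l$. Let $\Pi$ project onto the queries with an endpoint inside a flipped slot. Let $\Psi_z$ denote the algorithm's current state on input $z$.

One query changes $\langle\Psi_z,\Psi_{z'}\rangle$ by at most
$$2\|\Pi\Psi_z\|\,\|\Pi\Psi_{z'}\|\le\|\Pi\Psi_z\|^2+\|\Pi\Psi_{z'}\|^2 .$$
Any fixed slot is flipped with probability at most $p$, conditionally on either $z$ or $z'$. So the right-hand side has expectation at most $4p$. After $q$ queries,
$$\mathbb E\|\Psi_z-\Psi_{z'}\|^2\le8qp\le\tfrac1{25}.$$

Let $s(z)$ be the probability that the chosen component of the output lies within $\rho$ of $Y(z)$. If $Y(z')-Y(z)>2\rho$, then
$$s(z)+s(z')\le1+\|\Psi_z-\Psi_{z'}\| .$$
Averaging gives $2\,\mathbb Es(z)\le1+\frac15+\frac8\Lambda+o(1)$. Thus $\mathbb Es(z)\le\frac23$ for large $q$.

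Removing the conditioning, $|\widehat X-F-Q|>\rho$ with probability at least $p_0/6$. By Lemma 3.3(ii), we can choose $\Lambda$ so large that $|X_1-F-Q|>\rho/2$ with probability at most $p_0/24$. Since $\rho/2\ge\theta q^{-\mu}$ for some $\theta>0$, the result follows. ∎

## 6 Application to standard SDEs

All equations in this section are assumed to satisfy (A).

**Non-commutative noise.** If some $[g_i,g_j]$ is nonzero somewhere on $S$, then $\mu=1$ and the equation is balanced. No enrichment of a coordinatewise tree improves on order $1/2$. Even supplying the Lévy areas of all other pairs does not help, so long as one non-commuting pair is never observed jointly.

Planar Lévy area is an example with $p_0=1$. Approximating it to accuracy $\varepsilon$, with any fixed positive probability, takes $\Omega(\varepsilon^{-2})$ classical questions. By contrast, $O(\varepsilon^{-1}\log(1/\varepsilon))$ quantum queries of increments suffice.

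**Additive noise.** For $dX=f(X)dt+dW$ we have $S=\mathbb R^d$ and $[g_i,g_{j,1}]=-\partial_i\partial_jf$. If some mixed second derivative of $f$ is not identically zero, then $\mu=2$ and the equation is balanced. The order $3/2$ of [Röß10] is then optimal over all coordinatewise generators and all step size controllers.

**Kinetic Langevin dynamics.** Consider
$$dx=v\,dt,\qquad dv=-(\Gamma v+\nabla U(x))\,dt+\sqrt{2\Gamma}\,dW,$$
with friction $\Gamma>0$. Here $S=\mathbb R^{2d}$. Omitting the constant factor $\sqrt{2\Gamma}$,
$$g_j=\partial_{v_j},\qquad g_{j,1}=-\partial_{x_j}+\Gamma\partial_{v_j},\qquad g_{j,2}=-(\partial_j\nabla U)\cdot\nabla_v+\Gamma g_{j,1}.$$
Thus $[g_i,g_{j,a}]=0$ for $a\le2$, and the Jacobi identity gives
$$[g_i,g_{j,3}]=-[g_{i,1},g_{j,2}]=-(\partial_i\partial_j\nabla U)\cdot\nabla_v .$$
If this is not identically zero for some $i\ne j$, then $\mu=4$ and the equation is balanced. The third order solver of [SOJF25] is within half an order of the barrier. One Gaussian moment beyond $(W,H,K)$ supplies enough information to reach it.

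Under these nonvanishing conditions, the optimal orders are as follows.

| Equation | $\mu$ | Classical order | Quantum order | Sufficient moments |
|---|---|---|---|---|
| Non-commutative noise | 1 | $1/2$ | 1 | $W$ |
| Additive noise | 2 | $3/2$ | 2 | $W,H$ |
| Kinetic Langevin | 4 | $7/2$ | 4 | $W,H,K$ and degree 3 |

## 7 Discussion and open directions

Our upper bounds concern information. They use conditional expectations, and the quantum algorithm looks up stored weights in superposition. We make no claim about arithmetic or gate counts. Assumption (A) also excludes singular models such as Cox–Ingersoll–Ross, where adaptivity can change the order [LQZ27].

Two extensions seem to need new ideas. The first allows questions about any *pair* of coordinates, as the planar sampler of [GL94] suggests. The next obstruction is then a triple integral, and the problem becomes one of three-party communication with overlapping inputs. The second allows arbitrary nonlinear questions in superposition, whereas Theorem 5.2(b) covers only moment oracles.

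## A Proofs of results from Section 3

### A.1 Proof of the one-step expansion

We regard vector fields as first order differential operators.

*Step 1: brackets on $S$.* Suppose that a smooth function $\phi$ vanishes on $S$. Then $\phi(X_t)\equiv0$, so the martingale part in Itô's formula vanishes. Hence $g_i\phi=0$ on $S$, and repeating the argument gives $g_i^2\phi=0$ on $S$. The drift part vanishes too, so $f\phi=0$ on $S$.

Now let $V$ be a vector field that vanishes on $S$. It follows that $[f,V]$ vanishes on $S$. So does any product of the operators $f,g_i,V$ that contains $V$, applied to any smooth function.

The Jacobi identity reads
$$[f,[g_{i,a},g_{j,b}]]=[g_{i,a+1},g_{j,b}]+[g_{i,a},g_{j,b+1}].$$
Induction on $a+b$ shows that, on $S$,
$$[g_{i,a},g_{j,b}]=\begin{cases}0,&a+b<\mu-1,\\(-1)^a[g_i,g_{j,\mu-1}],&a+b=\mu-1.\end{cases}\tag{3}$$
This holds for $i\ne j$, and also for $i=j$ in the balanced setting.

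*Step 2: Taylor expansion.* Take $t=0$. Let $\Sigma$ be the formal series in non-commuting symbols that solves
$$d\Sigma=\Sigma\Big(e_0\,dt+\sum_ie_i\circ dW^i\Big),\qquad\Sigma_0=1 .$$
Give $e_0$ weight 1 and the other symbols weight $\frac12$.

The Stratonovich–Taylor expansion [KP92, Chapter 5] obtains $\Phi_{0,h}(x)$ by truncating $\Sigma_h$ at weight $\mu$, substituting $e_0=f$ and $e_i=g_i$, and applying the resulting operator to the identity function. The remainder is a finite sum of iterated integrals of weight at least $\mu+\frac12$, whose integrands have polynomial growth in the solution. Conversion to Itô form and the Burkholder–Davis–Gundy inequality give the stated bound on $R$.

The series $\tilde\Sigma_t=\Sigma_t\exp(-te_0)$ solves
$$d\tilde\Sigma=\tilde\Sigma\sum_{i,a}\frac{t^a}{a!}\operatorname{ad}_{e_0}^a(e_i)\circ dW^i .$$
Expanding $\Sigma_h=\tilde\Sigma_h\exp(he_0)$ therefore gives
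$$\Phi_{0,h}(x)=\sum_{|\alpha|+s\le\mu}I_\alpha\frac{h^s}{s!}\,(g_\alpha f^s\,\mathrm{id})(x)+R,$$
where $g_\alpha=g_{i_1,a_1}\cdots g_{i_m,a_m}$, the empty word is included, and $s$ ranges over nonnegative integers.

*Step 3: reordering.* Call a term *critical* if $s=0$ and $\alpha=(i,a)(j,b)$ with $a+b=\mu-1$. In the general setting, we also require $i\ne j$.

In every other term, (3) lets us commute letters of different coordinates. We may therefore sort $g_\alpha$ by coordinate. By the shuffle identity, the sum of $I_\alpha$ over all words with given subwords in each coordinate is the product of the corresponding pure integrals. In the balanced setting all the letters commute, and the same argument gives products of moments. These terms go into $P_h$.

For the critical terms, the shuffle identity gives
$$I_{(i,a)(j,b)}\,g_{i,a}g_{j,b}+I_{(j,b)(i,a)}\,g_{j,b}g_{i,a}
=I_{(i,a)}I_{(j,b)}\,g_{j,b}g_{i,a}+I_{(i,a)(j,b)}\,[g_{i,a},g_{j,b}].$$
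The first term on the right goes into $P_h$. Sum the second over $a+b=\mu-1$, using (3) and
$$\sum_{a+b=\mu-1}(-1)^a\frac{s^au^b}{a!\,b!}=\frac{(u-s)^{\mu-1}}{(\mu-1)!}.$$
For $i<j$ this yields $c_{ij}B^{ij}$.

For $i=j$, each word has been counted twice, which explains the factor $\frac12$ in $c_{ii}$. There is no Itô correction in this case: the kernel vanishes on the diagonal when $\mu\ge2$, and $c_{ii}=0$ when $\mu=1$. ∎

### A.2 Proof of the linearisation lemma

Weighting local errors by the Jacobian of the flow is a classical idea; see, for example, [Mül04]. We control the remainder by resampling, as in [ES81].

Given $\mathcal G$, the Brownian increments in different slots are independent. For a functional $Y$ of $W$, let $Y^{(k)}$ be its value after slot $k$ has been resampled conditionally on its summary. The original and resampled slots are both Brownian, and they are jointly independent of the other slots.

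The martingale differences of $Y-\mathbb E[Y|\mathcal G]$ are $\mathbb E[Y-Y^{(k)}\mid\mathcal G,\text{ slots }1,\dots,k]$. The inequalities of Burkholder and Minkowski therefore give, for $p\geq2$,
$$\|Y-\mathbb E[Y|\mathcal G]\|_p\le C_p\Big(\sum_k\|Y-Y^{(k)}\|_p^2\Big)^{1/2}.\tag{4}$$
Below, $O(\cdot)$ denotes a bound in every $L^p$, and $t_k=kh$.

*Part (i).* Resampling changes each basic integral by at most $h^{\mu+1/2}$. Since $X_{t_{k-1}}\in S$, Lemma 3.1 gives
$$X_{t_k}-X_{t_k}^{(k)}=\sum_{\mathcal P}c_{ij}(X_{t_{k-1}})\big(B_k^{ij}-(B_k^{ij})^{(k)}\big)+O(h^{\mu+1/2})=O(h^\mu).$$

Define
$$G_k^{ij}=\nabla\Phi_{t_k,1}(X_{t_k})\,c_{ij}(X_{t_{k-1}}).$$
The flow after $t_k$ is independent of both $X_{t_k}$ and $X_{t_k}^{(k)}$. Taylor's formula has remainder $O(h^{2\mu})$, and $2\mu\ge\mu+\frac12$. Hence
$$X_1-X_1^{(k)}=\sum_{\mathcal P}G_k^{ij}\big(B_k^{ij}-(B_k^{ij})^{(k)}\big)+O(h^{\mu+1/2}).\tag{5}$$
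The right-hand side is $O(h^\mu)$, so (4) proves (i).

*Part (ii).* Put $w_k^{ij}=\mathbb E[G_k^{ij}|\mathcal G]$. We first show that resampling any slot $l$ changes $G_k^{ij}$ by $O(h)$.

- Suppose $l<k$. Then $G_k^{ij}$ is a random function of $X_{t_l}$. This function is independent of the first $l$ slots, and its derivative has moments of polynomial growth. Its argument changes by $O(h)$.
- Suppose $l=k$. Then only the argument $X_{t_k}$ of $\nabla\Phi_{t_k,1}$ changes, again by $O(h)$.
- Suppose $l>k$. Use the factorisation
$$\nabla\Phi_{t_k,1}(X_{t_k})=\nabla\Phi_{t_l,1}(X_{t_l})\,\nabla\Phi_{t_{l-1},t_l}(X_{t_{l-1}})\,\nabla\Phi_{t_k,t_{l-1}}(X_{t_k}).$$
The first factor changes by $O(h)$, and the third does not change. The second equals $\mathrm{Id}+\sum_ig_i'(X_{t_{l-1}})(W^i_{t_l}-W^i_{t_{l-1}})+O(h)$. The increments are basic integrals, so this factor also changes by $O(h)$.

By (4), it follows that
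$$G_k^{ij}-w_k^{ij}=O(h^{1/2}).\tag{6}$$

Let $Y=X_1-Q$. Resampling leaves the weights unchanged, so (5) and (6) give
$$Y-Y^{(k)}=\sum_{\mathcal P}(G_k^{ij}-w_k^{ij})\big(B_k^{ij}-(B_k^{ij})^{(k)}\big)+O(h^{\mu+1/2})=O(h^{\mu+1/2}).$$
Now (4) proves (ii), with $F=\mathbb E[Y|\mathcal G]$.

*Part (iii).* Let $J_t=\nabla\Phi_{0,t}(x_0)$ and $G(t)=J_1J_t^{-1}c_{12}(X_t)$. This process is continuous, and it vanishes exactly when $c_{12}(X_t)$ does. With probability $p_0$, it is therefore nonzero on a nonempty open set of times.

Choose $\kappa_1>0$ so that, with probability at least $p_0-\eta/2$, we have $|G(t)|\ge2\kappa_1$ on a set of times of measure at least $2\kappa_1$.

The processes $X$ and $J^{-1}$ are $\frac12$-Hölder in every $L^p$. Together with (6), this gives
$$\mathbb E\int_0^1|G(t)-w^{12}_{\lceil nt\rceil}|^2dt\le Ch .$$
Outside an event of probability at most $C_\eta h$, the difference exceeds $\kappa_1$ only on a set of times of measure at most $\kappa_1$.

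For large $n$, with probability at least $p_0-\eta$, at least $\kappa_1n$ of the vectors $w_k^{12}$ thus have norm at least $\kappa_1$. There are $e$ components, so the pigeonhole principle gives (iii) with $\kappa=\kappa_1/e$. ∎
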